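\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\renewcommand{\labelenumi}{(\roman{enumi})}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\pB}{\widehat p_{\mathrm B}}
\newcommand{\pM}{\widehat p_{\mathrm M}}
\newcommand{\MI}{\mathcal I}

\title{Rank tests free of nonsense correlation\\ for Markov chains with bounded-variation kernels}
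\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank correlations between independent random walks do not vanish, and calibration by their Brownian limits gives inconsistent tests. We construct a rank test of independence that controls type I error at every sample size $n$ when one series is arbitrary and the other is a real time-homogeneous Markov chain whose transition distribution function has variation at most $\Lambda$ in the starting state. The choice $\Lambda=1$ covers all random walks, all first-order linear autoregressions and their increasing transformations. Against pairs of recurrent random walks or stationary chains with continuous transition laws and independent, identically distributed innovation pairs, the $p$-value decays with exponent at least the mutual information of the innovations. Knowledge of the values and of both kernels does not allow a larger exponent than this information. For Gaussian first-order autoregressions, the test detects innovation correlations of order $n^{-1/2}(\log n)^{5/2}$, uniformly over coefficients in $[0,1]$. For centred walks with finite variance and bounded increment density, the optimal exponent is retained when $\Lambda=o(n^{1/2})$, whereas no test has limiting power above its level when $\Lambda/n^{1/2}\to\infty$.
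\end{abstract}

\section{Introduction}

A test of independence between two time series must allow for the dependence within each series. Yule~\cite{yule} found large Pearson correlations between independent random walks, and Ernst et al.~\cite{ernst} computed their limiting variance. Zhu and Xie~\cite{zhuxie} established the same phenomenon for distance correlation.

Xie and Zhu~\cite{xiezhu} show that Spearman's rho and Kendall's tau are also affected. The conventional tests reject independent centred walks with probability tending to one. Brownian critical values restore the level within the random-walk model, but leave limiting power equal to that level at an alternative in which one walk determines the other. Xie and Zhu close by asking for rank tests that combine type I error control with good power over suitable classes of nonstationary series.

If the series are known to be random walks, one can compare the signs of their increments \cite{goodman} or permute the increments. Boguslavskaya~\cite{bogus} develops the second approach for L\'evy processes and also obtains optimal local power in a model of transformed fractional Brownian motions. The shift tests of Harris~\cite{harris} and Yuan and Shou~\cite{yuan} are valid in finite samples when one series is stationary. These guarantees do not cover a nonstationary series with unknown nonlinear dynamics. The residual-based tests of Wieck-Sosa et al.~\cite{wieck} and Shi and Shah~\cite{shishah} allow nonstationarity, with an asymptotic level that depends on regression rates and weak dependence. Sethi et al.~\cite{sethi} obtain optimal sequential tests for ergodic chains with finitely many states.

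The closest earlier work is that of Hore et al.~\cite{hore}, who test conditional independence in finite samples under stochastic monotonicity. Their observations are independent, and their test matches pairs of covariate values without looking at the responses. In a Markov chain each response is the next covariate, so that matching is unavailable. The chain may also have no stationary distribution and keep entering new regions.

We answer the question of Xie and Zhu for a null model in which one series is arbitrary and the other is a time-homogeneous Markov chain on the line whose kernel has variation at most a given $\Lambda$. We construct a rank test that controls type I error over this model at every sample size, with no stationarity, recurrence, smoothness or moment condition, and prove three results on power. First, for fixed $\Lambda$ and Gaussian first-order autoregressions, the test detects innovation correlations within a factor $(\log n)^{5/2}$ of the parametric rate, uniformly from white noise to the unit root. Second, for fixed $\Lambda$ and pairs of regular chains driven by independent, identically distributed innovation pairs, it attains the best error exponent available to a statistician who sees the values and knows both kernels. Regular chains include all recurrent random walks and all stationary chains with continuous transition laws. Third, we determine how large the null model can be. Against centred walks with finite variance and bounded increment density, the full exponent is retained for $\Lambda=o(n^{1/2})$, and every test is asymptotically powerless when $\Lambda/n^{1/2}\to\infty$.

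The test combines two $p$-values. The one giving the first result has no tuning parameter other than $\Lambda$ and is computable in polynomial time. The one giving the exponent averages over exponentially many rank scores, and serves to show what is attainable.

Section~\ref{sec:null} sets out the null model. Sections~\ref{sec:balanced} and~\ref{sec:exponent} construct the two $p$-values and state their properties. Section~\ref{sec:threshold} locates the threshold in $\Lambda$, and Section~\ref{sec:discussion} describes limitations and open questions. All proofs are in the Supplementary material at the end.

\section{The null model}\label{sec:null}
\subsection{Model and statistics}

We observe real pairs $(X_k,Y_k)$ for $k=0,\ldots,n$. A \emph{rank statistic} is a function of the signs $\sgn(X_i-X_j)$ and $\sgn(Y_i-Y_j)$. It may use the time order of the observations, and it is unchanged by strictly increasing transformations of either series. Fix $\Lambda\geq1$.

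\begin{assumption}[Null model]\label{ass:null}
The two series satisfy the following conditions.
\begin{enumerate}
\item The series $(X_k)$ is a time-homogeneous Markov chain on a Borel set $\mathcal X\subseteq\mathbb R$, with any initial distribution and with transition distribution function $F(t\mid x)=\pr(X_k\leq t\mid X_{k-1}=x)$.
\item For every $t$, the total variation of $x\mapsto F(t\mid x)$ over $\mathcal X$ is at most $\Lambda$.
\item The series $(Y_k)$ is independent of $(X_k)$ and otherwise arbitrary.
\end{enumerate}
\end{assumption}

A statistic $\widehat p$ is a \emph{valid $p$-value} if $\pr(\widehat p\leq\alpha)\leq\alpha$ for every $\alpha\in(0,1)$ and every law satisfying Assumption~\ref{ass:null}.

Condition (ii) holds with $\Lambda=1$ whenever $F(t\mid x)$ is monotone in $x$. This covers every recursion
\begin{equation}\label{eq:nar}
X_k=g(X_{k-1})+\varepsilon_k
\end{equation}
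with monotone $g$ and independent, identically distributed errors. Independent observations, random walks with any drift or tails, and stationary, nearly integrated or explosive linear autoregressions are special cases. If $g$ is monotone on each of $r$ intervals partitioning the line, one may take $\Lambda=2r-1$. First-order ARCH models satisfy the condition with $\Lambda=2$. The null model is invariant under strictly increasing transformations, which makes rank statistics natural for it.

\subsection{A discrepancy bound}

Our statistics are built from weighted sums of indicators $I\{X_k>t\}$. Their conditional means involve the unknown kernel. The following inequality bounds that contribution by a function of the weights and the ranks.

\begin{proposition}\label{prop:abel}
Under Assumption~\ref{ass:null}(ii), for all $x_1,\ldots,x_r\in\mathcal X$, real $v_1,\ldots,v_r$ and $t\in[-\infty,\infty)$,
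$$
\Bigl|\sum_{i=1}^r v_i\{1-F(t\mid x_i)\}\Bigr|\leq(1+\Lambda)\max_x\Bigl|\sum_{i=1}^r v_iI\{x_i\geq x\}\Bigr|.
$$
\end{proposition}

We call the maximum on the right the \emph{discrepancy} of the weights. Allowing for a worst-case bias in a critical value is a familiar device; see Armstrong and Koles\'ar~\cite{armstrong}. The difficulty here is to make the allowance small. Each distinct threshold $t$ contributes its own discrepancy, so thresholds must be reused many times. They must nevertheless follow the chain as it wanders, and they must be chosen from past ranks.

\section{A balanced rank statistic}\label{sec:balanced}
\subsection{Record cells and balanced weights}

For real $x$, let $\nu(x)$ be the first time $i$ at which $\min_{l\leq i}X_l\leq x\leq\max_{l\leq i}X_l$, with $\nu(x)=\infty$ if there is none. The nonempty sets $\{x:\nu(x)=i\}$ with finite $i$ are the \emph{record cells}. They are the singleton $\{X_0\}$ and the intervals between successive record highs or successive record lows. At time $k$ we use the threshold
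$$
t_k=X_{\nu(X_{k-1})},
$$
the record value that created the cell of $X_{k-1}$.

Within each cell, insert the observations $X_0,\ldots,X_{n-1}$ belonging to it into a binary search tree, in time order. The first is the root. Each later observation starts at the root and moves left or right according as it is smaller or larger than the current node. It stops at an equal node or occupies the first empty position. We label nodes by their observation times. Let $A(j)$ be the set of nodes on the path of $X_j$, including the last. A node $i$ of depth $d_i$, with roots at depth one, receives the gain $\lambda_i=1/\{d_i(d_i+1)\}$.

Put $w_k=\sgn(Y_k-Y_{k-1})$ and define the weights recursively by
\begin{equation}\label{eq:weights}
v_k=w_k-\sum_{i\in A(k-1)}\lambda_i\sum_{l=1}^{k-1}v_lI\{i\in A(l-1)\},\qquad k=1,\ldots,n.
\end{equation}
The correction counteracts the weight already accumulated in every subtree containing $X_{k-1}$. Recursion \eqref{eq:weights} is a least-mean-squares filter, and its energy inequality \eqref{eq:energy} below is classical \cite{hassibi}. Related recursions have been used for inference from adaptively collected data \cite{deshpande} and for online discrepancy reduction \cite{dwivedi,alweiss}.

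\subsection{Finite-sample level}

Define the statistic and its total discrepancy by
$$
T=\sum_{k=1}^nv_kI\{X_k>t_k\},\qquad
D=\sum_{i=0}^{n-1}\max_x\Bigl|\sum_{k=1}^nv_kI\{\nu(X_{k-1})=i,\ X_{k-1}\geq x\}\Bigr|.
$$
Both are rank statistics. With $z_+=\max(z,0)$, set
\begin{equation}\label{eq:pB}
\pB=\min\left(1,\ 2\exp\left[-\frac{\{|T|-(1+\Lambda)D\}_+^2}{2n}\right]\right).
\end{equation}

\begin{theorem}\label{thm:level}
For every $n\geq1$ and $\Lambda\geq1$, the rank statistic $\pB$ is a valid $p$-value.
\end{theorem}

\subsection{Power near independence}

Consider the Gaussian autoregressions
\begin{equation}\label{eq:ar}
X_k=aX_{k-1}+\varepsilon_k,\qquad Y_k=bY_{k-1}+\eta_k,\qquad X_0=Y_0=0,
\end{equation}
where the pairs $(\varepsilon_k,\eta_k)$ are independent and standard bivariate normal with correlation $\theta$. Write
$$
r_n=\min\{n,(\log n)/(1-a)\}^{1/2},
$$
so that $r_n=n^{1/2}$ at the unit root.

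\begin{theorem}\label{thm:local}
Fix $\Lambda\geq1$ and $\alpha,\beta\in(0,1)$. There are constants $C$ and $n_0$, depending only on $(\Lambda,\alpha,\beta)$, such that under \eqref{eq:ar}, for all $n\geq n_0$ and all $a,b\in[0,1]$,
$$
|\theta|\geq C\left\{\frac1{n^{1/2}}+\frac{r_n(\log n)^{5/2}}{n}\right\}\quad\text{implies}\quad\pr(\pB\leq\alpha)\geq1-\beta.
$$
\end{theorem}

The detection rate is at most $n^{-1/2}(\log n)^{5/2}$, and it is $n^{-1/2}$ whenever $1-a\geq(\log n)^6/n$. By Pinsker's inequality, a level-$\alpha$ test that sees the values and knows $a$ and $b$ has power at most $\alpha+\{-(n/4)\log(1-\theta^2)\}^{1/2}$. In this model, using only ranks and protecting against all of Assumption~\ref{ass:null} therefore costs at most a logarithmic factor.

\section{The optimal error exponent}\label{sec:exponent}
\subsection{Dependent alternatives}

We now allow arbitrary dependence between the two innovations at a common time. Write $F^{-1}(u\mid x)=\inf\{t:F(t\mid x)\geq u\}$. For a Borel set $S$, let $J_n(S)$ be the expected number of integers $z$ such that $X_k\in S\cap[z,z+1)$ for some $k<n$.

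\begin{definition}\label{def:regular}
A chain $(X_k)$ is \emph{regular} if, for every $\gamma\in(0,1/2)$, there is a Borel set $S=S_\gamma$ of states with the following properties.
\begin{enumerate}
\item The time spent outside $S$ satisfies $\limsup_n n^{-1}\sum_{k<n}\pr(X_k\notin S)\leq\gamma$.
\item The function $F(t\mid x)$ is uniformly continuous in $(t,x)\in\mathbb R\times S$, and $F^{-1}(1-\gamma\mid x)-F^{-1}(\gamma\mid x)$ is bounded on $S$.
\item The range satisfies $J_n(S)=o(n)$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:regular}
The following chains are regular.
\begin{enumerate}
\item Every recurrent random walk with a continuous increment distribution.
\item Every stationary chain for which each $F(\cdot\mid x)$ is continuous. Here the sets $S_\gamma$ can be taken compact.
\item Every recursion \eqref{eq:nar} with uniformly continuous $g$, a continuous error distribution and $\max_{k\leq n}|X_k|/n\pto0$.
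\end{enumerate}
\end{proposition}

Centred walks are recurrent, so part (i) includes every increment distribution allowed by Xie and Zhu~\cite{xiezhu}. It also includes symmetric Cauchy increments.

\begin{assumption}[Alternatives]\label{ass:alt}
The series are regular chains generated by
$$
X_k=F^{-1}(U_k\mid X_{k-1}),\qquad Y_k=G^{-1}(V_k\mid Y_{k-1}),
$$
where the pairs $(U_k,V_k)$ are independent and identically distributed, have uniform marginals on $(0,1)$ and are independent of $(X_0,Y_0)$.
\end{assumption}

Let $\MI\in[0,\infty]$ be the mutual information of $U_1$ and $V_1$, that is, the Kullback--Leibler divergence of their joint law from the uniform law on the square. It vanishes only when the innovations are independent. For random walks with continuous increments, it equals the mutual information of the two increments.

\subsection{A mixture of rank scores}

To approach the likelihood ratio, we need to group states with similar transition laws and to find approximate conditional quantiles for each group. We describe such choices by a code and average over all codes, giving more weight to shorter descriptions. Weighting by description length follows Barron and Cover~\cite{barron}, and mixtures of test supermartingales are reviewed by Ramdas et al.~\cite{ramdas}.

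Fix $m\geq2$. A \emph{code} $s=(s_0,\ldots,s_n)$ is read in time order. For the series $X$, the symbol $s_j$ contains two instructions.
\begin{enumerate}
\item The first is \emph{left}, \emph{right}, \emph{new} or \emph{none}. Under \emph{left}, $X_j$ joins the class of the largest earlier classified observation not exceeding it. Under \emph{right}, it joins the class of the smallest earlier classified observation not below it. Ties are resolved by the earliest time, and $X_j$ stays unclassified if the required observation does not exist. Under \emph{new} it opens a class, and under \emph{none} it stays unclassified.
\item The second says whether $j$ is \emph{marked}. If $j\geq1$ is marked and $X_{j-1}$ belongs to a class with fewer than $m-1$ thresholds, then $X_j$ becomes a threshold of that class.
\end{enumerate}
The symbol also contains the same two instructions for $Y$ and a flag saying whether time $j$ is \emph{skipped}. There are 128 symbols. The default symbol is left and unmarked for both series, and not skipped. If $|s|$ counts the other symbols in $s$, then
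$$
\pi(s)=\left\{(n+2)\binom{n+1}{|s|}127^{|s|}\right\}^{-1}
$$
is a probability distribution on codes.

A time $k\geq1$ is \emph{active} if it is not skipped and both $X_{k-1}$ and $Y_{k-1}$ belong to classes that have $m-1$ thresholds by time $k-1$. For such $k$, let $u_k\in\{1,\ldots,m\}$ be one plus the number of thresholds of the class of $X_{k-1}$ that are smaller than $X_k$. Define $u_k'$ from $Y$ in the same way.

A \emph{score matrix} is an $m\times m$ matrix $\ell$ of positive rational numbers whose rows and columns all average to one. Put $\ell(0,\cdot)=1$ and $v_{k,j}=\ell(j+1,u_k')-\ell(j,u_k')$. For each class $c$ of $X$, let $\mathcal K(c)$ be the set of active $k$ with $X_{k-1}$ in $c$. Define
\begin{align*}
D(\ell,s)&=\sum_c\sum_{j=0}^{m-1}\max_x\Bigl|\sum_{k\in\mathcal K(c)}v_{k,j}I\{X_{k-1}\geq x\}\Bigr|,\\
e(\ell,s)&=\exp\{-(1+\Lambda)D(\ell,s)\}\prod_{k\ \mathrm{active}}\ell(u_k,u_k').
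\end{align*}
Enumerate the score matrices of all sizes as $\ell_1,\ell_2,\ldots$, and define the rank statistic
\begin{equation}\label{eq:pM}
\pM=\min\Bigl[1,\ \Bigl\{\sum_{i\geq1}\sum_s2^{-i}\pi(s)e(\ell_i,s)\Bigr\}^{-1}\Bigr].
\end{equation}

\subsection{Level and exponent}

The variation bound may now depend on the sample size.

\begin{theorem}\label{thm:exponent}
Let $\pM$ be computed with $\Lambda=\Lambda_n\geq1$.
\begin{enumerate}
\item For every $n\geq1$, $\pM$ is a valid $p$-value.
\item Let Assumption~\ref{ass:alt} hold. Suppose either that $\Lambda_n$ is bounded, or that for each set $S_\gamma$ of the chain $X$, the laws $F(\cdot\mid x)$, $x\in S_\gamma$, have uniformly bounded densities and $\Lambda_nJ_n(S_\gamma)=o(n)$. Then
$$
\pr(\pM\leq e^{-nr})\longrightarrow1\qquad\text{for every }r<\MI.
$$
\item Let Assumption~\ref{ass:alt} hold. Let $\widetilde p_n$ be any statistic, possibly using the values and both kernels, such that $\pr(\widetilde p_n\leq\alpha)\leq\alpha$ for all $\alpha$ whenever the two chains are run independently from fixed initial states. Then $\pr(\widetilde p_n\leq e^{-nr})\to0$ for every $r>\MI$.
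\end{enumerate}
In particular, if the conditions of (ii) hold and $F$ satisfies Assumption~\ref{ass:null}(ii) with $\Lambda=\Lambda_n$, then $-n^{-1}\log\pM\pto\MI$.
\end{theorem}

Part (iii) is the classical bound of Bahadur~\cite{bahadur}. Part (ii) says that it is attained from ranks alone, by one test that is valid throughout the null model. That test is consistent against every dependent law of $(U_1,V_1)$.

For example, take the walks of Xie and Zhu~\cite{xiezhu} with increments $Z_k$ and $(Z_k^2-1)/2^{1/2}$, where the $Z_k$ are independent standard normal variables. The Brownian-calibrated Spearman and Kendall tests have limiting power $\alpha$ there. Since $\MI=\infty$, the $p$-value $\pM$ with fixed $\Lambda$ decays faster than any exponential.

The combined statistic $\widehat p=\min(1,2\pB,2\pM)$ is a valid $p$-value with the power properties of both Theorem~\ref{thm:local} and Theorem~\ref{thm:exponent}.

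\section{A threshold for testability}\label{sec:threshold}
\subsection{A crossing bound}

Some restriction on the kernel is necessary. Any two deterministic paths are independent, as noted in \cite{bogus}, and any path without ties is a trajectory of some deterministic Markov chain. This resembles the impossibility theorem of Shah and Peters~\cite{shahpeters} for conditional independence. The next theorem bounds the variation of that chain by the largest number of crossings of a level,
$$
N_n=\max_t\sum_{k=1}^nI\{\min(X_{k-1},X_k)\leq t<\max(X_{k-1},X_k)\}.
$$

\begin{theorem}\label{thm:crossing}
Let a test, possibly randomized and using the values, have level $\alpha$ under Assumption~\ref{ass:null}. Against any law for which $X_0,\ldots,X_n$ are almost surely distinct, its power is at most
$$
\alpha+\pr\{\min(n,1+2N_n)>\Lambda\}.
$$
If $(X_k)$ is a centred random walk with finite positive increment variance, then $N_n=O_p(n^{1/2})$.
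\end{theorem}

\subsection{Random walks and stationary chains}

The ranges of $\Lambda_n$ in Theorems~\ref{thm:exponent} and~\ref{thm:crossing} meet without a logarithmic gap.

\begin{corollary}\label{cor:threshold}
Let Assumption~\ref{ass:alt} hold, with $(X_k)$ a centred random walk whose increments have finite variance and a bounded density.
\begin{enumerate}
\item If $\Lambda_n/n^{1/2}\to0$, then $-n^{-1}\log\pM\pto\MI$.
\item If $\Lambda_n/n^{1/2}\to\infty$, then every sequence of level-$\alpha$ tests has power at most $\alpha+o(1)$.
\end{enumerate}
If instead $(X_k)$ is stationary with bounded transition densities, then the conclusion of Theorem~\ref{thm:exponent}(ii) holds for $\Lambda_n=o(n)$, whereas every level-$\alpha$ test has power at most $\alpha$ for $\Lambda_n\geq n$.
\end{corollary}

In both cases the critical order is the number of visits that the chain makes to a typical unit interval. Enlarging the null model costs nothing in the exponent below that order and removes all power above it.

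\section{Discussion}\label{sec:discussion}

The failure of Spearman's and Kendall's tests for random walks is not forced by the use of ranks. With their time order, the ranks of two regular chains carry enough information to attain the optimal error exponent. They also provide an observable bound on the effect of the unknown dynamics, so that no preliminary decision about unit roots or differencing is needed.

The results have several limitations. The null model is first-order and time-homogeneous, and a rejection can reflect a failure of that assumption. The power theorems concern dependence between innovations at a common time. Some revisiting of states is also necessary. A walk with positive increments follows an increasing path, which a monotone deterministic chain reproduces, so no valid test has power above its level against such a walk even for $\Lambda=1$. The constants in \eqref{eq:pB} are conservative, and we report no simulations.

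We do not know whether the logarithmic factor in Theorem~\ref{thm:local} is necessary at the unit root, or whether the exponent in Theorem~\ref{thm:exponent} can be attained in polynomial time throughout the same class.

\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

Let $\mathcal F_k$ be generated by $X_0,\ldots,X_k$ and the whole of $Y$. Under Assumption~\ref{ass:null}, $X_k$ has conditional distribution function $F(\cdot\mid X_{k-1})$ given $\mathcal F_{k-1}$. Under the alternatives, $\mathcal G_k$ is generated by the initial states and the first $k$ innovation pairs. The norm $\|\cdot\|$ is the Euclidean or operator norm.

\subsection{Proofs of Proposition~\ref{prop:abel} and Theorem~\ref{thm:level}}\label{s:level}

Let $z_1<\cdots<z_L$ be the distinct values of the $x_i$. Put $f(x)=1-F(t\mid x)$ and $Q(x)=\sum_iv_iI\{x_i\geq x\}$. Summation by parts gives
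$$
\sum_iv_if(x_i)=f(z_1)Q(z_1)+\sum_{l=2}^L\{f(z_l)-f(z_{l-1})\}Q(z_l).
$$
Since $0\leq f\leq1$ and $f$ has variation at most $\Lambda$, Proposition~\ref{prop:abel} follows.

For Theorem~\ref{thm:level}, let $\phi_k$ be the vector indexed by the nodes, with coordinates $\lambda_i^{1/2}I\{i\in A(k-1)\}$. A path has one node at each depth, so $\|\phi_k\|^2\leq\sum_{d\geq1}1/\{d(d+1)\}=1$. With $Z_k=\sum_{l\leq k}v_l\phi_l$, recursion \eqref{eq:weights} reads $v_k=w_k-\langle Z_{k-1},\phi_k\rangle$. Hence
$$
\|Z_k\|^2\leq\|Z_{k-1}\|^2+2v_k(w_k-v_k)+v_k^2=\|Z_{k-1}\|^2+w_k^2-(w_k-v_k)^2.
$$
Summing gives, for every real input vector $w$,
\begin{equation}\label{eq:energy}
\|Z_n\|^2+\|w-v\|^2\leq\|w\|^2.
\end{equation}
For our signs $w_k$, this implies $\|w-v\|^2\leq n$ and $\|v\|^2\leq4n$.

Put $q_k=1-F(t_k\mid X_{k-1})$ and $M=\sum_kv_k(I\{X_k>t_k\}-q_k)$. The threshold is constant within each record cell. Applying Proposition~\ref{prop:abel} cell by cell gives
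\begin{equation}\label{eq:TM}
|T-M|\leq(1+\Lambda)D.
\end{equation}
The variables $v_k$ and $t_k$ are $\mathcal F_{k-1}$-measurable. Under Assumption~\ref{ass:null}, Hoeffding's lemma applied successively yields $\E\exp(zM-z^2\|v\|^2/8)\leq1$ for real $z$. Thus $\E e^{zM}\leq e^{nz^2/2}$, and $\pr(|M|\geq x)\leq2e^{-x^2/(2n)}$. By \eqref{eq:TM}, the event $\pB\leq\alpha$ implies $|M|\geq\{2n\log(2/\alpha)\}^{1/2}$, which has probability at most $\alpha$. \qed

\subsection{Record cells of a Gaussian autoregression}

Let $J$ be the number of record cells containing one of $X_0,\ldots,X_{n-1}$, and let $H$ be the largest depth of a node.

\begin{lemma}\label{lem:geometry}
There is an absolute constant $C$ such that, under \eqref{eq:ar}, for all $a\in[0,1]$, $n\geq3$ and $K>0$,
\begin{enumerate}
\item $\E(J)\leq Cr_n(\log n)^{1/2}$;
\item $\pr(H>C\log n)\leq C/n$;
\item $\sum_{k=1}^n\pr(|t_k-X_{k-1}|>K)\leq6ne^{-K^2/4}$.
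\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ and $\overline\Phi$ be the standard normal density and survival function, and set $\varrho=(6\log n)^{1/2}\geq2$. Write $X_k^*=\max_{l\leq k}X_l$. Since $X_{k-1}^*\geq0$ and $a\in[0,1]$, we have $aX_{k-1}\leq X_{k-1}^*$. In particular, a cell created by a record high at time $k$ has length at most $|\varepsilon_k|$. The same holds for record lows.

(i) Put $z=X_{k-1}^*-aX_{k-1}\geq0$. Given the past, a record high occurs at time $k$ with probability $\overline\Phi(z)$, which is at most $n^{-3}$ if $z>\varrho$. The normal hazard rate at $y\geq0$ is at most $y+1$. For $z\leq\varrho$, therefore,
$$
\E(X_k^*-X_{k-1}^*\mid\mathcal G_{k-1})=\int_z^\infty\overline\Phi(y)\dd y\geq\frac{\overline\Phi(z+1/\varrho)}{\varrho}\geq\frac{\overline\Phi(z)}{e^2\varrho}.
$$
The expected number of record highs is thus at most $e^2\varrho\E(X_n^*)+n^{-2}$. Summation by parts gives $|X_k|\leq2\max_{j\leq k}|\varepsilon_1+\cdots+\varepsilon_j|$, so $\E(X_n^*)\leq4n^{1/2}$ by Doob's inequality. For $a<1$, each $X_k$ has variance at most $1/(1-a)$, so also $\E(X_n^*)\leq\{2\log(n+1)/(1-a)\}^{1/2}$. Record lows are symmetric, and (i) follows.

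(ii) Fix $x$, and let $y_k$ be the minimum of $2\varrho$ and the distances $x-X_l$ over $l\leq k$ with $X_l<x$. Put $\psi(y)=y-\min(y/2,1/\varrho)$ and
$$
\mathcal A_k=\{n^{-4}\leq x-X_k<y_{k-1},\ |\varepsilon_k|\leq\varrho\},\qquad
\mathcal B_k=\{n^{-4}/2\leq x-X_k<\psi(y_{k-1})\}.
$$
Given the past, $\psi$ maps the values of $x-X_k$ allowed by $\mathcal A_k$ into those allowed by $\mathcal B_k$. It has slope at least $1/2$ and moves points by at most $1/\varrho$. When $|\varepsilon_k|\leq\varrho$, such a move multiplies the conditional density by at least $e^{-2}$. Hence $\pr(\mathcal B_k\mid\mathcal G_{k-1})\geq\pr(\mathcal A_k\mid\mathcal G_{k-1})/15$.

The sequence $y_k$ is nonincreasing. On $\mathcal B_k$ it decreases by at least $1/\varrho$ or is at least halved, and it remains at least $n^{-4}/2$. Thus at most $C_1\log n$ of the events $\mathcal B_k$ occur, for an absolute constant $C_1$. Moreover,
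$$
\exp\{I(\mathcal A_k)/25-I(\mathcal B_k)\}\leq1+(e^{1/25}-1)I(\mathcal A_k)-(1-e^{-1})I(\mathcal B_k),
$$
and $15(e^{1/25}-1)<1-e^{-1}$. The product of the left-hand sides is therefore a supermartingale. By Markov's inequality, at most $25(C_1+7)\log n$ of the events $\mathcal A_k$ occur, except with probability $n^{-7}$. The same bound holds for the reflected events describing approaches to $x$ from above. With probability $1-O(1/n)$, both bounds hold for all $x\in n^{-4}\mathbb Z$ with $|x|\leq n\varrho+1$.

With probability $1-O(1/n)$, we also have $|\varepsilon_k|\leq\varrho$ for all $k\leq n$ and $|X_i-X_j|>n^{-3}$ for all $i<j\leq n$. On these events, fix a node $j$ and a grid point $x$ within $n^{-4}$ of $X_j$. Every other observation is at least $n^{-4}$ from $x$ and lies on the same side of $x$ as of $X_j$. If $i$ is a proper ancestor of $j$ with $X_i<X_j$, then no observation before time $i$ lies between $X_i$ and $X_j$. Also $x-X_i<2\varrho$, because cells have length at most $\varrho$. Thus $\mathcal A_i$ occurs. Ancestors above $X_j$ are counted by the reflected events, and (ii) follows.

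(iii) Let $B=\{x:\nu(x)<\infty,\ |X_{\nu(x)}-x|>K\}$. For $x>0$, $\nu(x)$ is the first time that $X_k\geq x$, and $x-aX_{k-1}>0$ on $\{\nu(x)\geq k\}$. Since $\overline\Phi(z+K)\leq e^{-K^2/2}\overline\Phi(z)$ for $z\geq0$, summing over $k$ gives $\pr(x\in B)\leq e^{-K^2/2}$. Negative $x$ are symmetric.

If $|t_{j+1}-X_j|>K$, then $X_j$ belongs to $B\cap\{x:\nu(x)<j\}$, a set determined by $X_0,\ldots,X_{j-1}$. With $L(x)=\sum_{j=1}^n\varphi(x-aX_{j-1})$, the sum in (iii) is therefore at most
\begin{equation}\label{eq:occupation}
\E\int I\{x\in B\}L(x)\dd x\leq e^{-K^2/4}\int[\E\{L(x)^2\}]^{1/2}\dd x.
\end{equation}
Let $\sigma_i^2=\sum_{l=0}^{i-1}a^{2l}$ be the $i$-step transition variance. The ratio $\sigma_i^2/i$ is nonincreasing, so $\sum_{i\leq n}(2\pi)^{-1/2}\sigma_i^{-1}\leq n/\sigma_n$. It follows that $\E\{L(x)\}\leq(n/\sigma_n)\exp\{-x^2/(2\sigma_n^2)\}$. For $l\geq j$, the conditional mean of $\varphi(x-aX_{l-1})$ given $\mathcal G_{j-1}$ is a normal density with variance $\sigma_{l-j+1}^2$. Hence
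$$
\E\{L(x)^2\}\leq2(n/\sigma_n)\E\{L(x)\}\leq2(n/\sigma_n)^2\exp\{-x^2/(2\sigma_n^2)\}.
$$
The last integral in \eqref{eq:occupation} is at most $(8\pi)^{1/2}n\leq6n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\emph{The discrepancy as a maximum.} There are almost surely no ties. For a node $u$, consider the nodes of its tree with values at least $X_u$. They form a disjoint union, over the nodes $i\in A(u)$ with $X_i\geq X_u$, of the subtree at $i$ with the subtree at the left child of $i$ removed. The sum of the $v_k$ for which $k-1$ lies in the subtree at $i$ is $\lambda_i^{-1/2}$ times coordinate $i$ of $Z_n$.

Each inner sum in the definition of $D$ therefore equals $\langle g,Z_n\rangle$ for a vector $g$ supported on one tree. Its nonzero coordinates are $\pm\lambda_i^{-1/2}$, with at most two at each depth, so $\|g\|^2\leq2\sum_{d\leq H}d(d+1)\leq4H^3$. Choosing a node and a sign in every tree gives
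$$
D=\max_{g\in\Gamma}\langle g,Z_n\rangle,\qquad|\Gamma|\leq(2n)^J,\qquad\max_{g\in\Gamma}\|g\|\leq R=2(JH^3)^{1/2},
$$
where $\Gamma$ depends only on $X$. By \eqref{eq:energy}, $Z_n=Lw$ for a matrix $L$ that depends only on $X$ and has $\|L\|\leq1$.

\emph{Concentration of the signs.} We use Theorem 1 of Chen et al.~\cite{cdp} in the following form. If $W$ is a centred Gaussian vector with covariance $\Sigma$, and $p\,\mathrm{diag}(\Sigma)-\Sigma$ is positive semidefinite, then $\E\prod_kf_k(W_k)\leq\prod_k[\E\{f_k(W_k)^p\}]^{1/p}$ for nonnegative Borel functions $f_k$.

Write $\eta=\theta\varepsilon+(1-\theta^2)^{1/2}\xi$, with $\xi$ a standard normal vector independent of $\varepsilon$. Then
$$
Y_k-Y_{k-1}=\eta_k-(1-b)\sum_{i<k}b^{k-1-i}\eta_i=(B\eta)_k,
$$
where the matrix $B$ has unit diagonal and $\|B\|\leq2$. The quoted inequality applies to $W=B\xi$ with $p=4$. Put $\mu=\E(w\mid X)$. Conditioning on $X$, which determines $\varepsilon$, and using Hoeffding's lemma in each factor gives
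$$
\E\{\exp\langle c,w-\mu\rangle\mid X\}\leq\exp(2\|c\|^2),\qquad c\in\mathbb R^n.
$$
The maximal inequality for sub-Gaussian variables now yields $\E(D\mid X)\leq R\{8J\log(2n)\}^{1/2}+R\|\mu\|$.

Each $(B\xi)_k$ has variance at least one. For $|\theta|\leq1/2$, this gives $|\mu_k|\leq|\theta||(B\varepsilon)_k|$ and hence $\|\mu\|\leq2|\theta|\|\varepsilon\|$. For $|\theta|>1/2$, we have $\|\mu\|\leq n^{1/2}\leq2|\theta|n^{1/2}$. By Lemma~\ref{lem:geometry}(i), (ii) and Markov's inequality, there is $C_\beta$ such that, for large $n$ and with probability at least $1-\beta/3$,
\begin{equation}\label{eq:Dbound}
D\leq C_\beta\{r_n(\log n)^{5/2}+|\theta|n^{3/4}(\log n)^{7/4}\}.
\end{equation}

\emph{The signal.} Let $M$ and $q_k$ be as in Section~\ref{s:level}. Put $z_k=t_k-aX_{k-1}$, $z_k'=(1-b)Y_{k-1}$ and $\chi_k=I\{X_k>t_k\}-q_k$. Let $\varphi_\rho$ be the standard bivariate normal density with correlation $\rho$. Plackett's identity \cite{plackett} gives
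$$
\kappa_k=\E(w_k\chi_k\mid\mathcal G_{k-1})=2\cov(I\{\varepsilon_k>z_k\},I\{\eta_k>z_k'\}\mid\mathcal G_{k-1})=2\int_0^\theta\varphi_\rho(z_k,z_k')\dd\rho.
$$
Every $\kappa_k$ has the sign of $\theta$. If $|z_k|\leq2K$ and $|z_k'|\leq K$, restricting the integral to $|\rho|\leq|\theta|/2$ shows that $|\kappa_k|\geq c_K|\theta|$ for a constant $c_K>0$.

The variables $(1-a)X_{k-1}$ and $(1-b)Y_{k-1}$ have second moments at most one. By Lemma~\ref{lem:geometry}(iii), the expected number of $k$ violating these bounds on $z_k$ or $z_k'$ is at most $n(6e^{-K^2/4}+2K^{-2})$. Choose $K$ so that this is at most $n\beta/6$. Then $|\sum_k\kappa_k|\geq c_Kn|\theta|/2$ with probability at least $1-\beta/3$.

The difference $w_k-v_k$ is $\mathcal G_{k-1}$-measurable. Both sums in
$$
M-\sum_k\kappa_k=\sum_k(w_k\chi_k-\kappa_k)-\sum_k(w_k-v_k)\chi_k
$$
are therefore martingales. Each has second moment at most $n/4$, by \eqref{eq:energy} for the second. Thus $|M-\sum_k\kappa_k|\leq(3n/\beta)^{1/2}$ with probability at least $1-\beta/3$.

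\emph{Conclusion.} The kernel of $X$ is monotone, so the pathwise bound \eqref{eq:TM} holds in the form $|T-M|\leq2D$. With probability at least $1-\beta$, both \eqref{eq:Dbound} and
$$
|T|-(1+\Lambda)D\geq c_Kn|\theta|/2-(3n/\beta)^{1/2}-(3+\Lambda)D
$$
hold. For $n\geq n_0$, the second term of \eqref{eq:Dbound} contributes at most $c_Kn|\theta|/4$. Under the condition on $\theta$ with $C$ large enough, the right-hand side then exceeds $\{2n\log(2/\alpha)\}^{1/2}$, and $\pB\leq\alpha$. No constant depends on $a$, $b$ or $\theta$. \qed

\subsection{Proof of Proposition~\ref{prop:regular}}

In cases (i) and (iii), take $S=\mathbb R$. A continuous distribution function is uniformly continuous, so only the range condition needs proof. In case (iii), $J_n(\mathbb R)\leq\E\min(n,2+2\max_{k\leq n}|X_k|)=o(n)$.

In case (i), the number of visited unit intervals is at most the length of $\bigcup_{k<n}[X_k-1,X_k+1]$. The observation at time $k\geq1$ adds at most $\min(2,\min_{l<k}|X_k-X_l|)$ to this length. Reversing the increments shows that this variable has the law of $\min(2,\min_{1\leq l\leq k}|X_l-X_0|)$. Its mean tends to zero by recurrence, so $J_n(\mathbb R)=o(n)$.

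In case (ii), $x\mapsto F(\cdot\mid x)$ is a Borel map into the separable space of continuous functions on $[-\infty,\infty]$. By Lusin's theorem it is continuous, hence uniformly continuous, on a compact set $S$ of stationary probability at least $1-\gamma$. The image of $S$ is compact and therefore equicontinuous on $[-\infty,\infty]$. This gives both parts of Definition~\ref{def:regular}(ii). Finally, $J_n(S)$ is bounded. \qed

\subsection{Proof of Theorem~\ref{thm:exponent}}

\emph{Part (i).} Fix $\ell$ and $s$. For a class $c$ of $X$ that acquires all its thresholds, order them as $t_{c,1}\leq\cdots\leq t_{c,m-1}$ and put $t_{c,0}=-\infty$. Set $h_k=0$ at inactive times. For $k\in\mathcal K(c)$, set
$$
h_k=\ell(u_k,u_k')-1=\sum_{j=0}^{m-1}v_{k,j}I\{X_k>t_{c,j}\}.
$$
Whether $k$ is active is determined by $\mathcal F_{k-1}$. When it is active, so are the class, its thresholds and the $v_{k,j}$. Let $\overline h_k=\E(h_k\mid\mathcal F_{k-1})$. Under Assumption~\ref{ass:null}, Proposition~\ref{prop:abel} applied to each pair $(c,j)$ gives $\sum_k\overline h_k\leq(1+\Lambda)D(\ell,s)$. Hence
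$$
e(\ell,s)\leq\prod_{k=1}^n(1+h_k)\exp(-\overline h_k).
$$
Since $(1+x)e^{-x}\leq1$, the partial products form a nonnegative supermartingale, and $\E\{e(\ell,s)\}\leq1$. The mixture in \eqref{eq:pM} therefore has mean at most one, and Markov's inequality proves (i).

\emph{Part (ii).} The mixture is at least any one of its terms. We may thus choose a code after seeing all the values and innovations, using the true kernels. Fix an $m\times m$ score matrix $\ell=\ell_i$ and $0<\gamma<1/m$. Call a random count \emph{small} if its mean is at most $C_m\gamma n+o(n)$, where $C_m$ depends only on $m$. We construct a code $s$ such that $|s|$ is small, the labels at active times are exactly $\lceil mU_k\rceil$ and $\lceil mV_k\rceil$, and $(1+\Lambda_n)D(\ell,s)=o(n)$.

\emph{Step 1: two grids.} Let $S=S_\gamma$. Choose $\delta$, the reciprocal of an integer, so that $|F(t\mid x)-F(t\mid x')|\leq\gamma$ for all $t$ and all $x,x'\in S$ with $|x-x'|\leq\delta$. Put
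$$
\omega(h)=\sup_{x\in S}\sup_t\{F(t+h\mid x)-F(t\mid x)\},
$$
which tends to zero with $h$. We can choose $h=h_n\to0$, with $\delta/h$ an integer, so that
\begin{equation}\label{eq:mesh}
J_n(S)/h=o(n),\qquad\Lambda_n\omega(h)\longrightarrow0.
\end{equation}
For bounded $\Lambda_n$, any $h$ tending to zero slowly enough will do. Under the second condition of the theorem, $\omega(h)=O(h)$ and $J_n(S)/n=o(1/\Lambda_n)$, so we take $h$ of an order strictly between $J_n(S)/n$ and $1/\Lambda_n$.

Call the intervals $[z\delta,(z+1)\delta)$ \emph{coarse cells} and the intervals $[zh,(z+1)h)$ \emph{fine cells}, for integer $z$. A cell is \emph{visited} if it contains some $X_j\in S$ with $j<n$. The number $N$ of visited fine cells has $\E(N)\leq J_n(S)/h=o(n)$.

For $x\in S$, the interval $B(x)=[F^{-1}(\gamma\mid x),F^{-1}(1-\gamma\mid x)]$ meets at most $K$ coarse cells, where $K$ does not depend on $x$ or $n$. Call $j\in\{1,\ldots,n-1\}$ \emph{tame} if $X_{j-1}\in S$ and $X_j\in B(X_{j-1})$. The number of $j<n$ that are not tame is small.

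\emph{Step 2: classes.} For $j<n$, we leave $X_j$ unclassified if $X_j\notin S$, and otherwise put it in the class corresponding to its coarse cell. Call $X_j\in S$ a \emph{new minimum} if it is smaller than every earlier classified observation in its coarse cell. If $X_j\in S$ is not a new minimum, the default instruction \emph{left} gives the correct class. Otherwise \emph{right} or \emph{new} does so.

A new minimum is either the first classified observation in its fine cell, or it lies in the fine cell containing the previous minimum of its coarse cell. The first case occurs at most $N$ times. Given $\mathcal G_{j-1}$, the probability that $j$ is tame and the second case occurs is at most $K\omega(h)$, because each coarse cell offers only one such fine cell. The number of class instructions different from \emph{left} is therefore small.

\emph{Step 3: thresholds.} For each coarse cell $c$ and each $j=1,\ldots,m-1$, mark the first $k\leq n$, if any, such that $X_{k-1}\in c\cap S$ and $U_k\in(j/m,j/m+\gamma)$. There are at most $mN$ marks. Whenever $X_{k-1}\in S$ and its class still lacks a threshold, time $k$ is marked with conditional probability at least $\gamma$. The expected number of such times is thus at most $m\E(N)/\gamma=o(n)$.

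By continuity, $F(X_k\mid X_{k-1})=U_k$ when $X_{k-1}\in S$. The threshold $t$ created for $(c,j)$ consequently satisfies $|F(t\mid x)-j/m|\leq2\gamma$ for every $x\in c\cap S$. Also, $X_k>t$ if and only if $U_k>F(t\mid X_{k-1})$. Once a class has all its thresholds, its label $u_k$ therefore equals $\lceil mU_k\rceil$ unless $U_k$ is within $2\gamma$ of some $j/m$. That event has probability at most $4m\gamma$.

Apply Steps 1--3 to $Y$ as well, with its own sets and grids. For $Y$, we need only $h\to0$ and the first relation in \eqref{eq:mesh}. Call $k$ \emph{decoded} if both $X_{k-1}$ and $Y_{k-1}$ lie in classes with all their thresholds by time $k-1$, and $(u_k,u_k')=(\lceil mU_k\rceil,\lceil mV_k\rceil)$. The number of times that are not decoded is small.

\emph{Step 4: limiting the load of each fine cell.} From now on, cells refer to $X$. For a visited fine cell $q$, let $\mathcal T_q=\{1\leq k\leq n:X_{k-1}\in q\cap S\}$. First delete from $\mathcal T_q$ all $k$ such that $k$ is not decoded or $k-1$ is not tame.

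For a coarse cell $c$, let $L_c$ count the $j\in\{1,\ldots,n-1\}$ for which $X_{j-1}\in S$ and $B(X_{j-1})$ meets $c$. Then $\sum_cL_c\leq Kn$. For every fine cell $q$, define
$$
M_q=\sum_{j=1}^{n-1}\bigl[I\{j\text{ tame},\ X_j\in q\}-\pr(j\text{ tame},\ X_j\in q\mid\mathcal G_{j-1})\bigr].
$$
If $q\subseteq c$, the conditional probabilities sum to at most $\omega(h)L_c$. Deleting at most $|M_q|+1$ further times therefore leaves at most $\omega(h)L_c$ times in $\mathcal T_q$. Orthogonality of martingale increments gives $\sum_q\E(M_q^2)\leq n$, so by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\E\sum_{q\ \mathrm{visited}}|M_q|\leq\{n\E(N)\}^{1/2}=o(n).
\end{equation}
If $R_q$ is the number of times deleted from $\mathcal T_q$ so far, then $\sum_qR_q$ is small.

\emph{Step 5: balancing each fine cell.} For every fine cell $q$ and $u=1,\ldots,m$, put
$$
M_{q,u}=\sum_{k=1}^nI\{X_{k-1}\in q\cap S\}\bigl(I\{\lceil mV_k\rceil=u\}-1/m\bigr).
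$$
These are also martingales, since $V_k$ is uniform and independent of $\mathcal G_{k-1}$, and they satisfy \eqref{eq:cs} for each $u$. Let $n_q$ be the original size of $\mathcal T_q$. Among its remaining times, each value of $u_k'$ occurs at least $n_q/m-R_q-\sum_u|M_{q,u}|$ times. Delete further times until every value occurs as often as the rarest one. In total, at most $m(R_q+\sum_u|M_{q,u}|)$ times have then been deleted from $\mathcal T_q$, and the sum of these counts is small.

Skip every time in $\{1,\ldots,n\}$ that does not remain in some $\mathcal T_q$, and use default instructions wherever none has been specified. This completes the code $s$, and $|s|$ is small. The skip flags do not affect the classes or thresholds, so the active times are exactly those that remain.

Every row of $\ell$, including row zero, sums to $m$. For each $j$, the weights $v_{k,j}$ therefore sum to zero over the active times of any fine cell. A half-line splits at most one fine cell, and $|v_{k,j}|\leq m$. Hence
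$$
D(\ell,s)\leq\sum_cm^2\omega(h)L_c\leq m^2K\omega(h)n,
$$
and $(1+\Lambda_n)D(\ell,s)=o(n)$ by \eqref{eq:mesh}.

\emph{Step 6: the exponent.} Fix $\zeta\in(0,1/2)$. Markov's inequality gives $\limsup_n\pr(|s|>\zeta n)\leq C_m\gamma/\zeta$. When $|s|\leq\zeta n$, at most $\zeta n$ times are inactive and $-\log\pi(s)\leq n\zeta\log(127e/\zeta)+o(n)$. On that event,
$$
-\frac1n\log\pM\geq\frac1n\sum_{k=1}^n\log\ell(\lceil mU_k\rceil,\lceil mV_k\rceil)-\zeta\max|\log\ell|-\zeta\log(127e/\zeta)-o(1).
$$
The left-hand side depends on neither $\gamma$ nor $\zeta$. Apply the law of large numbers, let $\gamma\to0$, and then let $\zeta\to0$. This proves the conclusion of (ii) for every $r<\E\log\ell(\lceil mU_1\rceil,\lceil mV_1\rceil)$.

It remains to show that these expectations approach $\MI$. Let $P_m$ be the matrix of probabilities of $(\lceil mU_1\rceil,\lceil mV_1\rceil)$, and let $\MI_m$ be its mutual information. The dyadic partitions generate the Borel sets, so $\MI_m\uparrow\MI$ along powers of two. The matrix with entries $(1-\zeta)m^2P_m(u,u')+\zeta$ is positive, has row and column averages one, and has expected logarithm at least $\MI_m+\log(1-\zeta)$. It is a limit of score matrices, because the linear constraints on the averages have rational coefficients. This proves (ii).

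\emph{Part (iii).} We may assume $\MI<\infty$, so that $(U_1,V_1)$ has a density $f$. Condition on the initial states and choose $r'\in(\MI,r)$. The likelihood ratio of the innovations with respect to independent uniform pairs is $\prod_kf(U_k,V_k)$. Under the latter law the chains are independent. Changing measure on the event that this ratio is at most $e^{nr'}$ gives
$$
\pr(\widetilde p_n\leq e^{-nr})\leq\pr\Bigl\{\sum_{k=1}^n\log f(U_k,V_k)>nr'\Bigr\}+e^{n(r'-r)}.
$$
Both terms tend to zero, the first by the law of large numbers. The final assertion of the theorem follows by taking $\widetilde p_n=\pM$, which is allowed by (i). \qed

\subsection{Proofs of Theorem~\ref{thm:crossing} and Corollary~\ref{cor:threshold}}

\emph{The power bound.} Fix paths $x$ and $y$, with $x_0,\ldots,x_n$ distinct. On $\mathcal X=\{x_0,\ldots,x_n\}$, define $g(x_{k-1})=x_k$ and $g(x_n)=x_n$. The deterministic chain with map $g$ has $F(t\mid z)=I\{g(z)\leq t\}$. As a function of $z$, this differs from $I\{z\leq t\}$ exactly at those $x_{k-1}$ for which step $k$ crosses $t$. Its variation is thus at most $1+2N_n$. It is also at most $n$, since there are $n+1$ states.

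If $\min(n,1+2N_n)\leq\Lambda$, the point mass at $(x,y)$ therefore satisfies Assumption~\ref{ass:null}, and the test rejects at $(x,y)$ with probability at most $\alpha$. Integrating over the alternative proves the power bound.

\emph{Visits to unit intervals.} Let the walk have increments $\varepsilon_k$ with variance $\sigma^2$. By translation we may take $X_0=0$. Skorokhod embedding \cite[Chapter 5]{morters} represents the walk as $X_k=W(T_k)$, where $W$ is Brownian motion, $T_0=0$ and $\E(T_1)=\sigma^2$. The recentred pieces of $W$ on the intervals $[T_{k-1},T_k]$ are independent and identically distributed.

Let $\zeta_k$ be the time in $[T_{k-1},T_k]$ that $W$ spends within distance one of $X_{k-1}$, and put $\kappa=-\log\E(e^{-\zeta_1})>0$. For an integer $z$, let $n_z$ count the $k\in\{1,\ldots,n\}$ with $X_{k-1}\in[z,z+1)$. The variable
$$
\exp\Bigl[\sum_{k=1}^nI\{z\leq X_{k-1}<z+1\}(\kappa-\zeta_k)\Bigr]
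$$
has mean one. With probability $1-O(1/n)$, for all $|z|\leq n$, the quantity $\kappa n_z$ thus exceeds the time spent by $W$ in $[z-1,z+2]$ before $T_n$ by at most $2\log n$.

That time is at most $3L^*(T_n)$, where $L^*(t)$ is the maximum over levels of Brownian local time at time $t$. Local time is continuous with compact support \cite[Chapter 6]{morters}, so $L^*(1)<\infty$. By scaling, $L^*(t)$ has the law of $t^{1/2}L^*(1)$. Since $T_n=O_p(n)$ and $\pr(\max_{k\leq n}|X_k|<n)\to1$, we obtain $\max_zn_z=O_p(n^{1/2})$.

\emph{Crossings.} Step $k$ can cross a level in $[z,z+1)$ only if $|\varepsilon_k|$ is at least the distance from $X_{k-1}$ to $[z,z+1]$. Let $Q_z$ count these events, and let $\overline Q_z$ be the sum of their conditional probabilities given the past. Grouping times by the unit interval containing $X_{k-1}$ gives
$$
\overline Q_z\leq\Bigl\{1+2\sum_{i\geq0}\pr(|\varepsilon_1|\geq i)\Bigr\}\max_{z'}n_{z'}\leq(3+2\E|\varepsilon_1|)\max_{z'}n_{z'}.
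$$
The variable $\exp\{Q_z-(e-1)\overline Q_z\}$ has mean at most one. With probability $1-O(1/n)$, therefore, $Q_z\leq(e-1)\overline Q_z+2\log n$ for all $|z|\leq n$. Hence $N_n=O_p(n^{1/2})$, which completes the proof of Theorem~\ref{thm:crossing}.

\emph{The corollary.} The walk has a monotone kernel. We may take $S_\gamma=\mathbb R$, and Doob's inequality gives $J_n(\mathbb R)\leq2+2\E\max_{k\leq n}|X_k-X_0|=O(n^{1/2})$. Part (i) follows from Theorem~\ref{thm:exponent}. For a stationary chain, Proposition~\ref{prop:regular}(ii) provides sets with bounded $J_n(S_\gamma)$, so Theorem~\ref{thm:exponent}(ii) applies whenever $\Lambda_n=o(n)$. In both cases the transition densities exclude ties, and the two impossibility statements follow from Theorem~\ref{thm:crossing}. \qed

\begin{thebibliography}{99}

\bibitem{alweiss} R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. In \emph{Proceedings of the 53rd ACM Symposium on Theory of Computing}, 14--20, 2021.

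\bibitem{armstrong} T. B. Armstrong and M. Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica}, 86:655--683, 2018.

\bibitem{bahadur} R. R. Bahadur. \emph{Some Limit Theorems in Statistics}. SIAM, 1971.

\bibitem{barron} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37:1034--1054, 1991.

\bibitem{bogus} E. Boguslavskaya. Testing independence from one pair of paths. arXiv:2612.50788.

\bibitem{cdp} W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics}, 280:643--689, 2015.

\bibitem{deshpande} Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. In \emph{Proceedings of the 35th International Conference on Machine Learning}, 2018.

\bibitem{dwivedi} R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich and A. Ramdas. The power of online thinning in reducing discrepancy. \emph{Probability Theory and Related Fields}, 174:103--131, 2019.

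\bibitem{ernst} P. A. Ernst, L. A. Shepp and A. J. Wyner. Yule's ``nonsense correlation'' solved! \emph{Annals of Statistics}, 45:1789--1809, 2017.

\bibitem{goodman} L. A. Goodman and Y. Grunfeld. Some nonparametric tests for comovements between time series. \emph{Journal of the American Statistical Association}, 56:11--26, 1961.

\bibitem{harris} K. D. Harris. A shift test for independence in generic time series. arXiv:2012.06862, 2020.

\bibitem{hassibi} B. Hassibi, A. H. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Transactions on Signal Processing}, 44:267--280, 1996.

\bibitem{hore} R. Hore, J. A. Soloff, R. F. Barber and R. J. Samworth. Testing conditional independence under isotonicity. arXiv:2501.06133, 2025.

\bibitem{morters} P. M\"orters and Y. Peres. \emph{Brownian Motion}. Cambridge University Press, 2010.

\bibitem{plackett} R. L. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika}, 41:351--360, 1954.

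\bibitem{ramdas} A. Ramdas, P. Gr\"unwald, V. Vovk and G. Shafer. Game-theoretic statistics and safe anytime-valid inference. \emph{Statistical Science}, 38:576--601, 2023.

\bibitem{sethi} A. Sethi, K. S. Sagar, S. Agrawal, D. Basu and P. N. Karthik. Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587, 2026.

\bibitem{shahpeters} R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 48:1514--1538, 2020.

\bibitem{shishah} J. Shi and R. D. Shah. Conditional independence testing in time series. arXiv:2609.20772, 2026.

\bibitem{wieck} M. Wieck-Sosa, M. F. C. Haddad and A. Ramdas. The dynamic generalized covariance measure for conditional independence testing with nonstationary time series. arXiv:2504.21647, 2025.

\bibitem{xiezhu} Z. Xie and L. Zhu. Nonsense rank correlations between independent random walks. arXiv:2611.20572, 2026.

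\bibitem{yuan} A. E. Yuan and W. Shou. A rigorous and versatile statistical test for correlations between stationary time series. \emph{PLoS Biology}, 22:e3002758, 2024.

\bibitem{yule} G. U. Yule. Why do we sometimes get nonsense-correlations between time-series? \emph{Journal of the Royal Statistical Society}, 89:1--63, 1926.

\bibitem{zhuxie} L. Zhu and Z. Xie. Nonsense nonlinear correlations between independent random walks. arXiv:2611.16614, 2026.

\end{thebibliography}
\end{document}
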